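\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Calling Elections When the Order of Counting\\ Depends on the Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early returns mislead when the batches of votes that favour one candidate tend to be counted first. We study how soon the winner can nevertheless be named. Each of $K$ batches reports after an independent exponential time. Its rate is unknown, apart from a lower bound, and may depend on its votes in any way.

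Suppose first that only the order of the reports is seen, and that the mean rate is at most a known multiple of the smallest. For batches of equal size, we prove that any fixed margin can be called, with a guaranteed error probability, from a fraction $O(1/\log K)$ of the votes. This order is necessary for every sufficiently small fixed margin.

If the reporting times are also seen, no upper bound on the rates is needed. We then find the best possible forecast error explicitly, for all batch sizes and all times. The upper and lower bounds match up to factors arbitrarily close to one in error and in time, apart from a term proportional to the largest batch at bounded times. For equal batches, the trade-off between time and logarithmic accuracy is an arc of a cycloid followed by its tangent line, with the transition at time $(2/\pi)\log K$.
\end{abstract}

{\it Keywords: Election calling, Informative order of counting, Plackett--Luce model, Minimax forecasting, Analytic continuation.}

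\section{Introduction}

The result of an election is released in batches, and news organizations try to name the winner before the count ends. \citet{deb} formulate this as a prediction problem for a sequence of multinomial counts. In their model, the vote shares of the batches fluctuate independently around a common value, so the counted batches represent the uncounted ones.

Actual counts need not behave in this way. Rural and urban areas, or postal and in-person ballots, differ both in how they vote and in how fast they are counted. If the order can be arbitrary, nothing is learned about the outstanding votes. We ask what can be learned when the order is random, but biased in an unknown way that depends on the votes themselves.

\subsection{Motivating example}

\citet{deb} require a posterior probability of 99.5\% before making a call. On the 2020 Bihar election, their rule is wrong in 14 of 243 constituencies. One of these is Baisi, where the rule is right in 99.97\% of random rearrangements of the rounds, and they suggest that the true order was not random. In their American data a second difficulty appears. A few counties dominate some states, and the error rate reaches 45\% even in random order.

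The first difficulty does not disappear with more data. Take many batches of equal size. Candidate A leads by 20 points in half of them, and B leads by 30 points in the other half, so B wins by 5 points. If the first kind report at three times the rate of the second, A stays ahead until about 79\% of the votes are counted. A forecaster who treats the batches as exchangeable is nearly certain, at the halfway mark, that A has won.

Yet the lead of A erodes from the start, and the way it erodes carries information about the slow batches. We determine how much, without assuming that the batches fall into a few types.

\subsection{Related literature and our contribution}

For a uniformly random order, rigorous methods are well developed. They include risk-limiting tallies \citep{jamroga}, confidence sequences \citep{waudby}, and the recent intervals of \citet{shekhar} and \citet{martinez}. All of them rely on a known sampling design. With no assumption on the missing units, one obtains only worst-case bounds \citep{dominitz}. Between these extremes, survey researchers extrapolate from early to late respondents \citep{armstrong}, under parametric or identifying restrictions on how response depends on the outcome \citep{peress,miao}.

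The closest mathematical results concern other problems. \citet{valiant} showed that the support size of a distribution whose masses are at least $1/k$ can be estimated from $O(k/\log k)$ draws. \citet{wu} found the order $k\log^2(1/\epsilon)/\log k$ for accuracy $\epsilon k$, with constants that differ by a factor of about six. Their estimators use the number of times each item is seen, whereas a batch is seen only once. \citet{donoho} and \citet{polyanskiy} characterize minimax risks of linear functionals, up to constants, by a modulus of continuity, and the latter evaluate several such moduli by complex analysis. \citet{brown} find the exact exponent for extrapolating a completely monotone function from an interval to a finite point. We borrow from these papers the pairing of a linear estimator with two nearly indistinguishable priors, the use of alternating nodes of Chebyshev type, and the arcsine exponent of a slit half-plane.

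We prove two main results. Theorem~\ref{thm:order} shows that the order of the reports alone determines the winner after a vanishing fraction of the count, under a bound on the mean rate. For equal batches and a small fixed margin, the right fraction has order $1/\log K$. This problem is nonlinear, because the time scale is itself unknown, so the linear theory above does not apply.

Theorem~\ref{thm:clock} treats observed reporting times. It gives the best possible forecast error, with its leading constant, for an arbitrary list of batch sizes. It therefore measures the combined cost of a biased order and of unequal batches. Its proof rests on explicit near-extremal solutions of the underlying approximation problem and of its dual.

\subsection{Organization}

Section~\ref{sec:methods} gives the model, the main results and the forecasting rules. Section~\ref{sec:app} applies them to two patterns of batch sizes. Section~\ref{sec:concl} discusses limitations, and Section~\ref{sec:proofs} contains the proofs.

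\section{Methods}\label{sec:methods}

\subsection{Preliminaries}

There are $K$ batches. Batch $j$ holds a known fraction $w_j$ of the votes, where $w_1\ge\dots\ge w_K>0$ and $\sum_jw_j=1$. The effective number of batches is $K_*=1/\sum_jw_j^2$. Let $x_j\in[-1,1]$, treated as a real number, be the lead of A over B as a fraction of the votes in batch $j$. The final margin is
\[
\mu=\sum_jw_jx_j .
\]
The value $x_j$ is revealed at a time $S_j$. At time $t$, the counted fraction and the current lead are
\[
U(t)=\sum_jw_j\I(S_j\le t),\qquad Y(t)=\sum_jw_jx_j\I(S_j\le t).
\]

A \emph{guess} is a possibly randomized choice of the sign of $\mu$. A \emph{rule} follows the count and may at some point call the election. It has \emph{level} $\alpha$ if the probability of a wrong call is at most $\alpha$ for every election in the model, however close. With more candidates, the rules below can be applied to every pair, after dividing $\alpha$ by the number of pairs.

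\subsection{Model framework and main results}

\begin{assumption}\label{as:exp}
The times $S_j$ are independent and exponentially distributed, with rates $\lambda_j\ge1$.
\end{assumption}

An \emph{election} is a fixed, unknown list $(x_j,\lambda_j)_{j\le K}$. No relation between sizes, leads and rates is assumed, and all probabilities refer to the reporting times. The unit of time is a known upper bound for the mean waiting time of a batch.

Under Assumption~\ref{as:exp}, the next batch to report is chosen among the remaining ones with probability proportional to $\lambda_j$. This is the Plackett--Luce model \citep{plackett}. The order is unaffected by a common change of clock, so results about the order also cover proportional hazards with an unknown baseline. Widely separated rates can make any order almost certain, so a further restriction is needed when times are not observed.

\begin{assumption}\label{as:mean}
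For a known $\Gamma>1$, we have $\sum_jw_j\lambda_j\le\Gamma$.
\end{assumption}

For equal sizes, and up to a rescaling of the rates, this says only that every batch has probability at least $1/(\Gamma K)$ of reporting first. Let $\mathcal E_\Gamma$ be the set of elections that satisfy both assumptions.

\begin{theorem}\label{thm:order}
For every $\Gamma>1$ there are positive constants $C$ and $\delta_0$ with the following properties.
\begin{itemize}
\item[(a)] For all batch sizes and all $\alpha\in(0,1)$, there is a rule of level $\alpha$ on $\mathcal E_\Gamma$ that does not use the reporting times. For every election in $\mathcal E_\Gamma$ with $\mu\ne0$, with probability at least $1-\alpha$, it has called the winner as soon as the counted fraction $u$ satisfies
\[
u\,\log\bigl(\alpha\sqrt{K_*}/8\bigr)\ge(2/|\mu|)^{C}.
\]
\item[(b)] Let the sizes be equal, fix $\delta\in(0,\delta_0]$, and let $K$ be large enough. Every guess based on the first
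\[
\Bigl\lfloor \frac{K\log^2(1/\delta)}{18\log K}\Bigr\rfloor
\]
reports, even with their times, is wrong with probability at least $2/5$ for some election in $\mathcal E_\Gamma$ with $|\mu|\ge\delta$.
\end{itemize}
\end{theorem}

Thus, for equal sizes, a counted fraction $u_K$ suffices for every fixed margin if and only if $u_K\log K\to\infty$. Part (a) rests on a deterministic stability result. For an election, put
\begin{equation}\label{eq:fg}
f(s)=\sum_jw_j(1-e^{-\lambda_js}),\qquad g(s)=\sum_jw_jx_j(1-e^{-\lambda_js}).
\end{equation}
Its \emph{lead curve} is $y=g\circ f^{-1}$ on $[0,1)$, with $y(1)=\mu$. Since $|g'|\le f'$, the lead curve is $1$-Lipschitz on $[0,1]$.

\begin{proposition}\label{prop:stab}
There is $C=C(\Gamma)$ such that the following holds for all $u,\delta\in(0,1]$ and $\varepsilon>0$. If the lead curves of two elections in $\mathcal E_\Gamma$ differ by at most $4\varepsilon$ on $[0,u]$, and $u\log(1/\varepsilon)\ge(2/\delta)^C$, then their margins differ by less than $\delta$.
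\end{proposition}

We now let the forecaster see the reporting times, and drop Assumption~\ref{as:mean}. For $t,\tau>0$ define
\[
\Psi(t,\tau)=\min_{0<\varphi\le\pi/2}\Bigl\{\tau\varphi+\frac t2\cot\frac\varphi2\Bigr\}.
\]
For $t\le2\tau$, the minimizer $\varphi$ and the minimum satisfy
\begin{equation}\label{eq:cycloid}
t=2\tau(1-\cos\varphi),\qquad \Psi=\tau(\varphi+\sin\varphi),
\end{equation}
so the point $(t/2,\Psi)$ moves along a cycloid. For $t\ge2\tau$ we have $\varphi=\pi/2$ and $\Psi=(t+\pi\tau)/2$. Put
\begin{equation}\label{eq:D}
\tau_j=\frac{\log j}{\pi},\qquad d_j(t)=\sech\Psi(t,\tau_j),\qquad D(t)=\sum_{e^t<j\le K}w_j\,d_j(t).
\end{equation}
The factor $d_j(t)$ depends on a batch only through its rank by size.

\begin{theorem}\label{thm:clock}
Let $\eta,\alpha\in(0,1/2)$. There is $J=J(\eta,\alpha)$ such that the following holds under Assumption~\ref{as:exp}, for all $K$ and all batch sizes. Write $\Delta(t)=Jw_1\I(t\le J)$.
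\begin{itemize}
\item[(a)] There are forecasts $\hat\mu(t)$ and radii $R(t)$, computed from the timed reports up to time $t$, such that for every election
\[
\P\bigl(|\hat\mu(t)-\mu|\le R(t)\text{ for all }t>0\bigr)\ge1-\alpha,
\]
and, for every $t>0$,
\[
\P\bigl(R((1+\eta)t)\le(1+\eta)D(t)+\Delta(t)\bigr)\ge1-\alpha .
\]
\item[(b)] Let $t>0$ and suppose that $\delta=(1-\eta)D(t)-\Delta(t)$ is positive. Every guess based on the timed reports up to time $(1-\eta)t$ is wrong with probability at least $1/2-\alpha$ for some election with $|\mu|\ge\delta$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:call}
A forecast with error below $|\mu|$ has the right sign. So, up to the stated slack, $D(t)$ is both the smallest attainable forecast error and the smallest margin whose winner can be reliably guessed. Calling the election when $|\hat\mu(t)|>R(t)$ gives a rule of level $\alpha$. On the first event in (a), this rule has called the winner once $2R(t)<|\mu|$.
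\end{remark}

\begin{lemma}\label{lem:psi}
The function $\Psi$ is increasing in each argument and homogeneous of degree one. Moreover:
\begin{itemize}
\item[(a)] $\Psi(t,\tau)\le2\sqrt{t\tau}$ for $t\le2\tau$;
\item[(b)] $\Psi(ct,\tau)\ge c^{1/3}\Psi(t,\tau)$ for $c\ge1$;
\item[(c)] $w_jd_j(t)\le2D(t)/j$ for $j\ge2e^t$.
\end{itemize}
\end{lemma}

\begin{proof}
The first sentence follows from the definition. For (a), take $\varphi=\sqrt{t/\tau}$ and use $\cot x\le1/x$. At the minimizer, $t\,\partial_t\Psi=(t/2)\cot(\varphi/2)\ge\tau\sin\varphi\ge\tau\varphi/2$. Hence $t\,\partial_t\Psi\ge\Psi/3$, which gives (b). For (c), the terms of $D(t)$ are nonincreasing, and at least $j/2$ of them have index at most $j$.
\end{proof}

\subsection{Prediction}\label{sec:pred}

\paragraph{Without reporting times.}
Let $\varepsilon=8/(\alpha\sqrt{K_*})$. Retain the elections in $\mathcal E_\Gamma$ whose lead curve satisfies $|Y-y(U)|\le\varepsilon$ at every pair $(U,Y)$ announced so far. Make a call as soon as some elections are retained and all of them have the same winner.

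\paragraph{With reporting times.}
The forecast reweights each report according to its time. The weights come from the following signed measures, which are given explicitly in \eqref{eq:nu}.

\begin{lemma}\label{lem:primal}
For each $\kappa\in(0,1)$ there is $C_\kappa$ with the following property. For all $\tau\ge C_\kappa$ and $t>0$, there is a finite signed measure $\nu$ on $(0,t]$, of total mass one, such that, with $\Psi=\Psi(t,\tau)$,
\begin{align*}
\sup_{\lambda\ge1}\Bigl|\int e^{-\lambda s}\,\nu(ds)\Bigr|&\le(1+\kappa)\sech((1-\kappa)\Psi),\\
\int e^{-s/2}\,|\nu|(ds)&\le C_\kappa e^{\pi\tau/2}\sech((1-\kappa)\Psi).
\end{align*}
\end{lemma}

Let $\gamma=\sqrt{1+\eta}$. Fix $\kappa\in(0,\eta/2]$ with $(1-\kappa)^2\gamma^{1/3}\ge1$, and a large constant $J_0=J_0(\eta,\alpha)$. For each $t\in\{\gamma^k:k\in\mathbb Z\}$, the forecast is updated at time $\gamma t$. Call batch $j$ \emph{active} at this update if
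\[
j>\max(J_0,2e^t)\quad\text{and}\quad t\ge(\log j)^{-2}.
\]
For an active batch, let $\nu_j$ be the measure of Lemma~\ref{lem:primal} for the pair $(\gamma t,(1-\kappa)\tau_j)$. Set
\begin{align}
\hat\mu&=\sum_{j\text{ active}}w_jx_j\,\nu_j\bigl((S_j,\gamma t]\bigr)+\sum_{j\text{ inactive}}w_jx_j\I(S_j\le\gamma t),\label{eq:hat}\\
R&=(1+\kappa)\sum_{j\text{ active}}w_jd_j(t)+\kappa D(t)+\sum_{j\text{ inactive}}w_j\I(S_j>\gamma t).\label{eq:R}
\end{align}
Unreported batches contribute zero to \eqref{eq:hat}. Both quantities are held constant until the next update.

\section{Application to two patterns of batch sizes}\label{sec:app}

\begin{corollary}\label{cor:equal}
Let Assumption~\ref{as:exp} hold, with equal sizes and observed times. Fix $\delta_1<1$ and $\eta\in(0,1/2)$. For $\delta=\delta_K\in[1/K,\delta_1]$, define $t^*$ by $\cosh\Psi(t^*,\tau_K)=1/\delta$. As $K\to\infty$:
\begin{itemize}
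\item[(a)] Some forecast made by time $(1+\eta)t^*$ has error less than $\delta$ with probability $1-o(1)$, uniformly over elections.
\item[(b)] Every guess made by time $(1-\eta)t^*$ is wrong with probability at least $1/2-o(1)$ for some election with $|\mu|\ge\delta$.
\item[(c)] If $\delta\to0$ and $\alpha\in(0,1/2)$ is fixed, then for large $K$ a rule of level $\alpha$, which does not depend on $\delta$, calls each election with $|\mu|\ge\delta$ correctly by time $(1+\eta)t^*$ with probability at least $1-2\alpha$.
\end{itemize}
\end{corollary}

The threshold can be read from \eqref{eq:cycloid}. For a fixed margin, or more generally for $\delta=K^{-o(1)}$,
\[
t^*\sim\frac{\pi}{4}\,\frac{\arcosh^2(1/\delta)}{\log K}.
\]
For a close race with $\delta=K^{-b}$ and $0<b\le1$, we have $t^*\sim a\log K$, where
\[
\begin{cases}
\pi a=2(1-\cos\varphi),\quad \pi b=\varphi+\sin\varphi, & \text{if }b\le\frac12+\frac1\pi,\\[2pt]
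a=2b-1, & \text{if }b\ge\frac12+\frac1\pi .
\end{cases}
\]
For comparison, waiting until the outstanding votes are fewer than the margin requires $a=b$ in the worst case. In a uniformly random order with all rates equal to one, the outstanding batches still cause fluctuations of order $(e^{-t}/K)^{1/2}$, which corresponds to $a=2b-1$ for $b>1/2$. An unknown bias therefore costs nothing, to first order, from $a=2/\pi$ onwards. At that time the expected number of outstanding batches is at most $K^{1-2/\pi}$.

Next, suppose that the sizes follow Zipf's law, $w_j\propto1/j$. Then $w_1\to0$, and $\log j/\log K$ is asymptotically uniform on $[0,1]$ under the weights $w_j$. For fixed $\ell>0$, \eqref{eq:D} gives
\[
D(\ell/\log K)\longrightarrow\int_0^1\sech\bigl(2\sqrt{\ell v/\pi}\bigr)\,dv .
\]
This limit decays like $1/\ell$, whereas the limit for equal sizes is $\sech(2\sqrt{\ell/\pi})$. With Zipf sizes, the time needed for a small fixed margin $\delta$ thus grows like $1/\delta$ instead of $\log^2(1/\delta)$.

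\section{Conclusions}\label{sec:concl}

An order of counting that depends on the votes does not rule out early calls with guaranteed error. In the Plackett--Luce model with a bounded mean rate and equal batches, a fraction of order $1/\log K$ of the votes decides any fixed margin. With reporting times, the attainable accuracy is given by \eqref{eq:D}.

There are three limitations. First, the guarantees depend on the relative rates being constant in time, and they do not cover a deliberately arranged order. Second, we have not optimized the constants $C$ and $J$ or tested the rules on data. The results describe counts with many batches, and we make no practical claim for a constituency with thirty rounds. Third, Theorem~\ref{thm:order} is sharp in $K$ but not in the margin. Without reporting times, the dependence on $\delta$ lies between $\log^2(1/\delta)$ and a power of $1/\delta$, and we have not determined it.

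\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Constants $c,C$ depend only on $\Gamma$. Let $y_1,y_2$ be the two lead curves, and put $h=(y_1-y_2)/4$. In Steps 1 and 2, $f$ and $g$ are the functions \eqref{eq:fg} of either election. We have $|g|\le2$ on the right half-plane. So $h$ extends analytically, with $|h|\le1$, wherever both inverses $f^{-1}$ extend with values in that half-plane.

For real $t\ge0$, the ratio $f'(t)/(1-f(t))$ is the mean of the rates under weights proportional to $w_je^{-\lambda_jt}$. It is nonincreasing in $t$, and hence
\begin{equation}\label{eq:hazard}
1-f(t)\le f'(t)\le\Gamma(1-f(t)).
\end{equation}

\emph{Step 1: discs along the real axis.}
Let $r\in(0,1)$, $t=f^{-1}(r)$ and $b=\min(t,1/\Gamma)$, so that $b\ge r/\Gamma$. For $|s-t|\le b/2$, the bound $\lambda e^{-\lambda b/2}\le2/(eb)$ and \eqref{eq:hazard} give
\[
|f''(s)|\le\frac{2}{eb}f'(t-b)\le\frac{2\Gamma}{eb}e^{\Gamma b}(1-r)\le\frac{2\Gamma}{b}f'(t).
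\]
Thus $|f'(s)-f'(t)|\le f'(t)/2$ on the disc $|s-t|\le b/(4\Gamma)$. So $f$ is injective there, and its image contains the disc of radius $bf'(t)/(8\Gamma)$ about $r$. Consequently $f^{-1}$ extends to
\begin{equation}\label{eq:disc}
|z-r|<r(1-r)/(8\Gamma^2).
\end{equation}

\emph{Step 2: a region near the origin.}
For election $i$, let $\rho_i$ put mass $w_j\lambda_j$ at $\lambda_j$, for each $j$. Then $\rho=\rho_1+\rho_2$ has mass at most $2\Gamma$. Define
\[
k(z)=\int\frac{\lambda z}{1+\lambda z}\,\rho(d\lambda),\qquad
\omega(r)=\int\frac{\lambda r}{(1+\lambda r)^2}\,\rho(d\lambda).
\]
On the right half-plane, $0\le\re k\le2\Gamma$ and $|k'(z)|\le\Gamma/|z|$. The function
\[
\im k(re^{i\theta})=\int\frac{\lambda r\sin\theta}{1+2\lambda r\cos\theta+\lambda^2r^2}\,\rho(d\lambda)
\]
is odd in $\theta$. On $[0,\pi/2]$ it is increasing and at least $\omega(r)\sin\theta$. For a large constant $A=A(\Gamma)$, let
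\[
\Omega=\bigl\{re^{i\theta}:\ 0<r<\tfrac12,\ |\theta|<\tfrac\pi2,\ |\theta+A\im k(re^{i\theta})|<\tfrac\pi2\bigr\}.
\]
Each circle $|z|=r<1/2$ meets $\Omega$ in an arc through $r$. Since $\pi/2-|\theta|\le2\cos\theta$, every point of $\Omega$ satisfies
\begin{equation}\label{eq:tan}
\omega(r)|\tan\theta|\le2/A .
\end{equation}

We claim that $f^{-1}$ extends to $\Omega$. Fix $re^{i\theta}\in\Omega$, with $\theta\ge0$ by symmetry, and let $t=f^{-1}(r)$. Consider the differential equation
\[
s'(\vartheta)=if(s)/f'(s),\qquad s(0)=t,
\]
in the open set $\{\re s>0,\ f'(s)\ne0\}$. Its solution satisfies $f(s(\vartheta))=re^{i\vartheta}$. It suffices to show that the solution exists up to $\vartheta=\theta$. Indeed, its endpoint is then a continuous right inverse of $f$ on $\Omega$, and is therefore analytic.

If $\theta\le1/(32\Gamma^2)$, the arc lies in the disc \eqref{eq:disc}, and Step 1 provides the solution. Otherwise \eqref{eq:tan} gives $\omega(r)\le(C/A)\cos\theta$. By \eqref{eq:hazard}, $m=r/t$ lies in $[1/2,\Gamma]$. With $q(\zeta)=(1-e^{-\zeta})/\zeta$, we have
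\[
\frac{f(s)}s=\int q(\lambda s)\,d\rho_i,\qquad f'(s)=\int e^{-\lambda s}\,d\rho_i,\qquad m=\int q(\lambda t)\,d\rho_i .
\]
For $\re\zeta>0$, both $|q(\zeta)-1|$ and $|e^{-\zeta}-1|$ are at most $|\zeta|$. Also $|q(\zeta)|\le2/|\zeta|$ and $|e^{-\zeta}|\le1/\re\zeta$. Use the first two bounds for $\lambda t\le1$ and the last two for $\lambda t>1$. In the half-annulus $\{t/2<|s|<2t,\ \re s>0\}$ this gives
\begin{equation}\label{eq:annulus}
\Bigl|\frac{f(s)}s-m\Bigr|\le C\omega(r),\qquad |f'(s)-m|\le C\omega(r)\frac{|s|}{\re s}.
\end{equation}
Take $A$ large. While $\vartheta\le\theta$ and the solution is in the half-annulus, the first bound gives $|s-te^{i\vartheta}|\le(t/4)\cos\theta$. Hence $3t/4\le|s|\le5t/4$ and $\re s\ge(3t/4)\cos\theta$. The second bound then gives $|f'(s)|\ge1/4$. The solution therefore stays in a compact subset of the half-annulus on which $f'\ne0$, and it continues to $\theta$. This proves the claim.

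\emph{Step 3: smallness on a fixed disc.}
Put $Z(z)=ze^{Ak(z)}$. This function maps $\Omega$ into the right half-plane, and $|z|\le|Z|\le e^{2A\Gamma}|z|$. On $\Omega$ it is real only on the real axis, where it is increasing.

Let $r_1=e^{-2A\Gamma}/20$. By the bound on $k'$, there is a disc $B\subset\Omega$ about $r_1$, with radius at most $r_1/2$ and depending only on $\Gamma$, on which $\re(1/Z)\ge10$. Let $u'=cu$, with $c$ so small that $a=Z(u')<r_1/2$. The function
\[
H(\zeta)=\frac2\pi\re\arcsin(a/\zeta)
\]
is harmonic on the right half-plane minus $(0,a]$. It takes values in $[0,1]$ and vanishes on the imaginary axis away from $0$. For $|\zeta|\ge1/2$ it is at most $2a$.

It follows that
\[
\log|h|+(H\circ Z-2a)\log(1/\varepsilon)
\]
is subharmonic and bounded above on $\Omega\setminus(0,u']$. Its upper limit is nonpositive on the slit, on the arc $|z|=1/2$, and on the rest of the boundary except possibly at $0$. By the extended maximum principle it is nonpositive everywhere.

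For $|\zeta|\le1$ with $\re\zeta\ge0$ we have $\re\arcsin\zeta\ge\re\zeta/\sqrt2$. To see this, write $\zeta=\sin(p+iq)$, so that $\re\zeta=\sin p\cosh q$ and $\sinh^2q\le|\zeta|^2$. Hence $H\circ Z\ge4a$ on $B$, and
\[
|h|\le\varepsilon^{2a}\le\varepsilon^{cu}\qquad\text{on }B.
\]

\emph{Step 4: propagation to the end of the count.}
Let $B_r$ be the disc of radius $R_r=c_0r(1-r)$ about $r$. Choose $c_0<1/(32\Gamma^2)$ so that $B_{r_1}\subset B$. By \eqref{eq:disc}, $|h|\le1$ on the disc of radius $4R_r$ about $r$. By the three circles theorem, $|h|\le(\sup_{B_r}|h|)^{1/2}$ on the disc of radius $2R_r$, which contains $B_{r+R_r/2}$.

Starting from $r_1$, at most $C\log(2/\delta)$ such moves reach a point $r\ge1-\delta/4$. There,
\[
|h(r)|\le\exp\{-c(\delta/2)^Cu\log(1/\varepsilon)\}<\delta/8,
\]
provided that the constant in the proposition is large enough. The margins differ by at most $4|h(r)|+2(1-r)<\delta$.
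\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(a)]
Symmetrization, followed by Doob's inequality for the signed partial sums in the order of reporting, shows that $\E\sup_t|U(t)-f(t)|$ and $\E\sup_t|Y(t)-g(t)|$ are each at most $4/\sqrt{K_*}$. Since $y$ is $1$-Lipschitz, Markov's inequality gives $\sup_t|Y(t)-y(U(t))|\le\varepsilon$ with probability at least $1-\alpha$. On this event the true election is always retained, so no wrong call is made.

Consecutive values of $U$ differ by at most $w_1\le\varepsilon$. So, once a fraction $u$ is counted, every retained lead curve is within $4\varepsilon$ of the true one on $[0,u]$. Apply Proposition~\ref{prop:stab} with $\delta=|\mu|$. Under the stated condition, all retained elections have the true winner.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
It suffices to treat $t\le2\tau$. For larger $t$, translate the measure for $2\tau$ by $t-2\tau$. This multiplies both left sides by at most $e^{-(t-2\tau)/2}$, while $\Psi$ increases by $(t-2\tau)/2$.

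For $\beta>0$, let $V$ have density proportional to $v^{-1/2}e^{v/\beta}$ on $(0,1)$. Fix $\beta$ so small that $\E\sqrt V\ge1-\kappa$. Put
\[
a(\zeta)=\frac{1}{\zeta^{1/2}(1+\beta\zeta)},\qquad \|a\|=\frac1{2\pi}\int_{\mathbb R}|a(iv)|\,dv<\infty,
\]
and note that $|a(p+iv)|\le|a(iv)|$ for $p\ge0$. Define
\begin{equation}\label{eq:B}
B(\lambda)=\frac{\tau}{2\pi i}\int_{\re\psi=\pi/2}\exp\Bigl\{\tau\psi+\frac t2\cot\frac\psi2-\frac{\lambda t}{\sin\psi}\Bigr\}a(\tau\psi)\,d\psi .
\end{equation}
At $\psi=\pi/2+iv$ we have $\sin\psi=\cosh v$ and $\cot(\psi/2)=\sech v-i\tanh v$. So $B(\lambda)=\int e^{-\lambda s}\nu_0(ds)$, where $\nu_0$ is the image under $s=t\sech v$ of
\begin{equation}\label{eq:nu}
\frac{\tau}{2\pi}\,e^{(\pi\tau+s)/2}\,\re\Bigl[e^{i\tau v-i(t/2)\tanh v}\,a\Bigl(\frac{\pi\tau}2+i\tau v\Bigr)\Bigr]dv .
\end{equation}
We take $\nu=\nu_0/B(0)$. Since $\int e^{-s/2}d|\nu_0|\le\|a\|e^{\pi\tau/2}$, it remains to show that, for large $\tau$ and some $c=c(\kappa)>0$,
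\begin{equation}\label{eq:goal}
B(0)\ge\cosh((1-\kappa)\Psi)\,\max\Bigl\{c,\ \frac{\sup_{\lambda\ge1}|B(\lambda)|}{1+\kappa}\Bigr\}.
\end{equation}

The contour in \eqref{eq:B} can be moved to any line $\re\psi=p\in(0,\pi/2]$. The exponent equals
\begin{equation}\label{eq:exponent}
\tau\psi-\frac t2\tan\frac\psi2-\frac{(\lambda-1)t}{\sin\psi},
\end{equation}
and for $\lambda\ge1$ its real part is at most $\tau p$. Letting $p\to0$ gives $\sup_{\lambda\ge1}|B(\lambda)|\le\|a\|$. By passing to subsequences, it is enough to verify \eqref{eq:goal} eventually along every sequence with $\tau\to\infty$ and $\tau t\to\ell\in[0,\infty]$.

\emph{Case $\ell<\infty$.} Here $\Psi\to2\sqrt\ell$. Put $\zeta=\tau\psi$ and $\xi=(\lambda-1)\tau t$, and integrate along $\re\zeta=1$. Pointwise, $t\tan(\psi/2)\to0$ and $1/(\tau\sin\psi)\to1/\zeta$, which has positive real part. Also $|\tau\sin\psi|\ge1/2$ on this line. By \eqref{eq:exponent} and dominated convergence, $B(\lambda)-b(\xi)\to0$ uniformly in $\lambda\ge1$, and $B(0)\to b(-\ell)$, where
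\[
b(\xi)=\frac1{2\pi i}\int_{\re\zeta=1}e^{\zeta-\xi/\zeta}a(\zeta)\,d\zeta
=\int_0^1\frac{\cos(2\sqrt{\xi v})}{\sqrt{\pi v}}\,\frac{e^{-(1-v)/\beta}}{\beta}\,dv .
\]
The last equality is the convolution formula, because $\zeta^{-1/2}e^{-\xi/\zeta}$ is the Laplace transform of $\cos(2\sqrt{\xi v})/\sqrt{\pi v}$. Thus $|b(\xi)|\le b(0)$ for $\xi\ge0$. By Jensen's inequality,
\[
b(-\ell)=b(0)\,\E\cosh(2\sqrt{\ell V})\ge b(0)\cosh\bigl(2(1-\kappa)\sqrt\ell\bigr).
\]
This gives \eqref{eq:goal} with $c=b(0)/2$.

\emph{Case $\ell=\infty$.} Let $\varphi$ be as in \eqref{eq:cycloid}, and put $n=\tau\varphi$. Then $\sqrt{\tau t}\le n\le\Psi$, so $n\to\infty$. Integrating along $\psi=\varphi(1+iv)$ gives
\[
B(0)=\frac{ne^{\Psi}}{2\pi}\int_{\mathbb R}e^{nQ(v)}a(n+inv)\,dv,\qquad
Q(v)=iv+\frac{2\sin^2(\varphi/2)}{\varphi}\Bigl[\cot\frac{\varphi(1+iv)}2-\cot\frac\varphi2\Bigr].
\]
Near $v=0$, the function $Q$ is jointly analytic in $v$ and $\varphi\in[0,\pi/2]$, the singularity at $\varphi=0$ being removable. Uniformly in $\varphi$,
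\[
Q(v)=-q_\varphi v^2+O(|v|^3),\qquad q_\varphi=\tfrac\varphi2\cot\tfrac\varphi2\in[\pi/4,1].
\]
The real part of $Q$ decreases in $|v|$, because $\re\cot(\varphi(1+iv)/2)=\sin\varphi/(\cosh\varphi v-\cos\varphi)$. Finally, $|a(n+inv)|\le2a(n)|1+iv|^{-3/2}$ once $\beta n\ge1$. Laplace's method therefore yields
\[
B(0)\sim\frac{ne^\Psi a(n)}{2\pi}\sqrt{\frac{\pi}{nq_\varphi}},
\]
which is at least a constant multiple of $e^\Psi/\Psi$. So $B(0)/\cosh((1-\kappa)\Psi)\to\infty$, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clock}(a)]
Consider the update at time $\gamma t$. For active $j$, let $h_j(s)=\nu_j((0,s])$. Then
\[
\mu-\hat\mu=\sum_{j\text{ active}}w_jx_jh_j(S_j)+\sum_{j\text{ inactive}}w_jx_j\I(S_j>\gamma t).
\]
By Lemma~\ref{lem:psi} and the choice of $\kappa$, we have $(1-\kappa)\Psi(\gamma t,(1-\kappa)\tau_j)\ge\Psi(t,\tau_j)$. Since $\E h_j(S_j)=\int e^{-\lambda_js}\nu_j(ds)$, Lemma~\ref{lem:primal} gives
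\[
|\E h_j(S_j)|\le(1+\kappa)d_j(t),\qquad |h_j(s)|\le C_\kappa\, j^{(1-\kappa)/2}d_j(t)\,e^{\min(s,\gamma t)/2}.
\]
Also $\E e^{\min(S_j,\gamma t)}\le1+\gamma t\le1+2\log j$. By Chebyshev's inequality and Lemma~\ref{lem:psi}(c),
\[
\P(|\hat\mu-\mu|>R)\le\frac{4C_\kappa^2}{\kappa^2}\sum_{j\text{ active}}\frac{1+2\log j}{j^{1+\kappa}} .
\]
Batch $j$ is active only if $j>J_0$ and $(\log j)^{-2}\le t\le\log j$. This happens at no more than $1+3\log\log j/\log\gamma$ updates. The sum of the failure probabilities over all updates is thus bounded by the tail of a convergent series. It is at most $\alpha$ for large $J_0$.

We now bound $R$. An inactive batch with $j>\max(J_0,2e^t)$ has $t<(\log j)^{-2}$. By Lemma~\ref{lem:psi}(a), it satisfies $(1+\kappa)d_j(t)\ge1$ if $J_0$ is large. Hence
\[
R\le(1+2\kappa)D(t)+\sum_{j\le\max(J_0,2e^t)}w_j\I(S_j>\gamma t).
\]
The last sum is nonzero with probability at most $\max(J_0,2e^t)e^{-\gamma t}$. This is at most $\alpha$ when $t$ exceeds some $t_0(\eta,\alpha)$. For $t\le t_0$, the sum is at most $Jw_1$ if $J\ge\max(J_0,2e^{t_0})$.

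Given $T>0$, the last update at or before time $(1+\eta)T=\gamma^2T$ has $t>T$. Since $D$ and $\Delta$ are nonincreasing, the second assertion follows.
\end{proof}

Both lower bounds use the next lemma. It produces a signed distribution of rates that carries a margin but is almost invisible up to time $t$.

\begin{lemma}\label{lem:dual}
Let $0<t<2\tau$, and let $\varphi$ and $\Psi$ be as in \eqref{eq:cycloid}. There are purely imaginary $\psi_k$ and real $p_k,\ell_k$, for $k\in\mathbb Z$, with
\[
\sum_k|p_k|\le1,\qquad 1\le\ell_k\le1+(\tau/t)|\sin\psi_k|^2,
\]
that have the following property. Let $M$ be even, analytic and bounded on the strip $|\re\psi|\le\pi/2$, and real on the imaginary axis. Let $\|M\|$ be the supremum of $|M|$ on the boundary of the strip. Let $\sigma$ be the sum of the point masses $p_kM(\psi_k)$ at $\ell_k$. Then, for $0\le s\le t$,
\begin{align}
\Bigl|\int e^{-\lambda s}\sigma(d\lambda)-M(\varphi)\sech\Psi\Bigr|&\le\frac{2\|M\|e^{-s/2}}{\sinh(\pi\tau/2)},\label{eq:dual1}\\
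\Bigl|\int\lambda e^{-\lambda s}\sigma(d\lambda)\Bigr|&\le\frac{3\pi\tau\|M\|e^{-s/2}}{\sinh(\pi\tau/2)}.\label{eq:dual2}
\end{align}
\end{lemma}

\begin{proof}
Write $c=\cos\varphi\in(0,1)$ and $z=\cos\psi$, so that $\re z\ge0$ in the strip. Define
\[
\Lambda=\frac12+\frac\tau t\Bigl(z-\frac cz\Bigr),\quad
W=\tau(\psi+c\tan\psi),\quad
\chi=\frac{4cz}{(c+z)^2},\quad
A=\frac{\sin2\varphi}{\sin^2\psi-\sin^2\varphi}.
\]
Then $\Lambda(\varphi)=0$, $W(\varphi)=\Psi$ and $\chi(\varphi)=1$. From $|c+z|^2\ge c^2+|z|^2$ we get, throughout the strip,
\begin{equation}\label{eq:chi}
|\chi|\le2,\qquad|\Lambda\chi|\le1+4\tau/t.
\end{equation}
On the imaginary axis, $z\ge1$, $A<0$ and $0<\chi\le1$. There
\[
\Lambda-1=(\tau/t)(z-1)(1+c/z)\in\bigl[0,(\tau/t)|\sin\psi|^2\bigr].
\]
On the line $\psi=\pi/2+iv$, $v\ne0$, we have $\re\Lambda=1/2$, $\re W=\pi\tau/2$ and $A>0$, and
\[
\int_{\mathbb R}A\,dv=\int_{\mathbb R}\frac{2\sin2\varphi}{\cosh2v+\cos2\varphi}\,dv=4\varphi .
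\]

The function $W$ is odd, and $\re W\ge\tau\re\psi$ in the right half of the strip. So the zeros of $\sinh W$ in the strip are the points $\psi_k=iv_k$ with $\tau(v_k+c\tanh v_k)=k\pi$. They are simple, and $c_k=-A(\psi_k)/W'(\psi_k)$ is positive.

Let $G$ be one of the even functions $\cosh W$, $M\chi e^{-s\Lambda}$ and $M\chi\Lambda e^{-s\Lambda}$. The residue theorem, applied to the odd function $GA/\sinh W$, gives
\begin{equation}\label{eq:res}
\frac{2G(\varphi)}{\sinh\Psi}-\sum_k(-1)^kc_kG(\psi_k)=\frac1\pi\int_{\mathbb R}\frac{GA}{\sinh W}\Bigl(\frac\pi2+iv\Bigr)dv .
\end{equation}
To justify this, close the contour at heights $\pm v$ with $\tau(v+c\tanh v)\in\pi(\mathbb Z+\frac12)$, and let $v\to\infty$. On these segments $|\sinh W|\ge1/2$ eventually, $G$ is bounded, and $A\to0$. Small indentations at $\pm\pi/2$ contribute nothing in the limit, because $G/\sinh W$ is bounded near these points within the strip. This is clear for $G=\cosh W$. In the other two cases it follows from \eqref{eq:chi} and
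\[
\re(s\Lambda+W)\ge\tau c\re(\tan\psi-\sec\psi)\qquad(\re\psi\ge0),
\]
since $\tan\psi-\sec\psi$ is regular at $\pi/2$.

Take $G=\cosh W$ in \eqref{eq:res}. As $\re\coth W>0$ on the line of integration, we obtain $\sum_kc_k\le2\coth\Psi$. Set
\[
\ell_k=\Lambda(\psi_k),\qquad p_k=\tfrac12(-1)^kc_k\chi(\psi_k)\tanh\Psi ,
\]
so that $\sum_k|p_k|\le1$. For the other two choices of $G$, multiply \eqref{eq:res} by $\frac12\tanh\Psi$. The left sides of \eqref{eq:dual1} and \eqref{eq:dual2} are then at most
\[
\frac{2\varphi\tanh\Psi}{\pi}\cdot\frac{\|M\|e^{-s/2}}{\sinh(\pi\tau/2)}
\]
times $2$ and $1+4\tau/t$, respectively. This proves \eqref{eq:dual1}. For \eqref{eq:dual2}, use $\tanh\Psi\le2\tau\varphi$ and $t=4\tau\sin^2(\varphi/2)\ge8\tau\varphi^2/\pi^2$. The first fraction is thus at most $\pi t/2$, and $(\pi t/2)(1+4\tau/t)\le3\pi\tau$.
\end{proof}

We turn a signed measure into two priors as follows. Let $\sigma$ be a discrete signed measure on $[1,\infty)$ with total variation at most $1-\varepsilon$. Under $\P_\pm$, draw a pair $(\lambda,v)$ by choosing $\lambda$ according to $|\sigma|$ and setting $v=\pm\operatorname{sign}\sigma(\{\lambda\})$. With the remaining probability, set $\lambda=1$ and let $v$ be a fair sign.

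Given this pair, let $S$ be exponential with rate $\lambda$. The \emph{record} at time $t$ is $(S,v)$ if $S\le t$, and is blank otherwise. A blank has the same probability under both priors. At $(s,v)$, the two densities are at least $\varepsilon e^{-s}/2$ and differ by $|\int\lambda e^{-\lambda s}d\sigma|$. So the chi-square divergence between the two laws of the record is at most
\begin{equation}\label{eq:chisq}
\frac4\varepsilon\int_0^te^s\Bigl(\int\lambda e^{-\lambda s}\sigma(d\lambda)\Bigr)^2ds .
\end{equation}
For independent records, Pinsker's inequality bounds the total variation distance by the square root of the sum of these divergences.

\begin{proof}[Proof of Theorem~\ref{thm:order}(b)]
Let $L=\frac13\log(1/\delta)$, which is at least $1$ if $\delta_0$ is small. Apply Lemma~\ref{lem:dual} with
\[
\tau=\log K,\qquad t=L^2/\tau,\qquad M(\psi)=\Bigl(\frac{\sinh(\tau\psi/4)}{\tau\sin\psi}\Bigr)^2 .
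\]
Then $\|M\|\le e^{\pi\tau/4}$ and $M(\varphi)\ge1/16$. On the imaginary axis, $0\le M\le\min(1,|\tau\sin\psi|^{-2})$. Hence $\sigma$ has total variation at most $1$, and $\int(\lambda-1)\,d|\sigma|\le1/(\tau t)\le1$. By \eqref{eq:dual1} and Lemma~\ref{lem:psi}(a), its total mass is at least $e^{-2L}/16-o(1)=\delta^{2/3}/16-o(1)$.

Let $p=\min(1/2,(\Gamma-1)/20)$. Draw the pairs $(\lambda_j,x_j)$ independently from the priors $\P_\pm$ of $p\sigma$. By Markov's inequality, Assumption~\ref{as:mean} fails with probability at most $1/20$. Choose $\delta_0$ so that $p\delta^{2/3}/16\ge2\delta$ for $\delta\le\delta_0$. Then $\pm\mu\ge\delta$ with probability $1-o(1)$.

By \eqref{eq:dual2} and \eqref{eq:chisq}, each record at time $t$ has divergence $O(t\tau^2K^{-\pi/2})=o(1/K)$. So the two laws of all the records are at total variation distance $o(1)$. With probability $1-o(1)$, at least $Kt/2$ batches have reported by time $t$, and the records then determine the reports in the statement. The average error probability of any guess is therefore at least $1/2-o(1)$. After discarding the exceptional elections, some election in $\mathcal E_\Gamma$ with $|\mu|\ge\delta$ has error probability at least $1/2-1/20-o(1)\ge2/5$.
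\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clock}(b)]
It suffices to find two priors, supported on elections with $\mu\ge\delta$ and $\mu\le-\delta$ respectively, under which the laws of the reports up to time $(1-\eta)t$ are at total variation distance at most $\alpha$.

Write $D=D(t)$, $d_j=d_j(t)$ and $t'=(1-\eta/2)t$. Fix $\kappa>0$ with $(1+\kappa)(1-\eta/2)^{1/3}\le1$. By Lemma~\ref{lem:psi},
\begin{equation}\label{eq:slack}
\sech\Psi(t',(1+\kappa)\tau_j)\ge d_j .
\end{equation}
We choose in turn a small $\varepsilon$, a large $t_0$, and a large $J_1\ge2e^{\pi t_0/2}$, all depending only on $\eta$ and $\alpha$. We require $J\ge J_1$; enlarging $J$ only weakens both parts of the theorem. Put $j_0=e^t$ if $t\ge t_0$, and $j_0=J_1$ otherwise. Let
\[
V=e^{-t'}\sum_{j>j_0}w_j^2 .
\]
If $t<t_0$, Lemma~\ref{lem:psi}(a) and (c) give $w_j\le2Dj^{-1}\exp(2\sqrt{t_0\tau_j})$ for $j>J_1$. So $V\le\varepsilon^2D^2$ in that situation, provided $J_1$ is large.

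\emph{Case 1: $V>\varepsilon^2D^2$.} Here the ordinary fluctuation of the outstanding batches hides the winner. We have $t\ge t_0$, so $D\le\sech\Psi(t,t/\pi)=\sech t\le1/2$. Let all rates be $1$. Take independent $z_j$, uniform on $[-1,1]$, and set
\[
x_j=\frac14\Bigl(z_j-\sum_iw_iz_i\Bigr)\pm D .
\]
These are elections with margin $\pm D$.

Condition on all reporting times, and on the $z_j$ of the batches that report by time $(1-\eta)t$. The reports are then a fixed function of $Z\mp4D$, where $Z$ is the sum of $w_jz_j$ over the unreported batches. Let $Q$ be the sum of $w_j^2$ over these batches. If $Q>0$, the density of $Z$ is symmetric and unimodal. It is at most $(2Q)^{-1/2}$, because every hyperplane section of a unit cube has volume at most $\sqrt2$ \citep{ball}. So the conditional total variation distance is at most $8D(2Q)^{-1/2}$.

Let $w_*=w_{\lfloor e^t\rfloor+1}$, and let $Q'\le Q$ be the sum of $\min(w_j,w_*)^2$ over the unreported batches. Then
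\[
\E Q'\ge e^{\eta t/2}V,\qquad \E Q'\ge e^{\eta t}w_*^2,\qquad\operatorname{Var}Q'\le w_*^2\,\E Q'.
\]
Thus $Q'\ge\E Q'/2$ except with probability at most $4e^{-\eta t}$. The total variation distance is at most $4e^{-\eta t}+8e^{-\eta t/4}/\varepsilon$, which is at most $\alpha$ for large $t_0$.

\emph{Case 2: $V\le\varepsilon^2D^2$.} Let $I$ be the set of batches with $j>\max(j_0,e^{\pi t/2})$. Each $j\in I$ satisfies $t<2\tau_j$ and $j>e^{t_0}$. We claim that
\begin{equation}\label{eq:most}
\sum_{j\in I}w_jd_j\ge(1-\varepsilon)D-\Delta(t).
\end{equation}
If $t<t_0$, the omitted terms of $D$ sum to at most $J_1w_1\le\Delta(t)$. If $t\ge t_0$, they have $e^t<j\le e^{\pi t/2}$, and so $d_j\le2e^{-t/2}j^{-1/2}$. By the Cauchy--Schwarz inequality they sum to at most $2e^{-\eta t/4}\sqrt{(1+t)V}$, which is at most $\varepsilon D$ for large $t_0$. This proves \eqref{eq:most}.

For $j\in I$, let $\sigma_j$ be the measure of Lemma~\ref{lem:dual} for the pair $(t',(1+\kappa)\tau_j)$ and $M=1$. The denominator in that lemma is at least $j^{(1+\kappa)/2}/3$. Draw $(\lambda_j,v_j)$ independently from the priors $\P_\pm$ of $(1-\varepsilon)\sigma_j$. For $j\notin I$, set $\lambda_j=1$ and $v_j=0$.

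Let $O$ be the list of records at time $t'$. By \eqref{eq:dual2} and \eqref{eq:chisq}, the divergences sum to at most a constant times $\varepsilon^{-1}\sum_{j\in I}j^{-1-\kappa}\log^3j$. For large $t_0$, the two laws of $O$ are therefore within $\varepsilon$ in total variation.

The outstanding sum $Z=\sum_jw_jv_j\I(S_j>t')$ has variance at most $V$ and mean $\pm m$, where
\[
m=(1-\varepsilon)\sum_{j\in I}w_j\int e^{-\lambda t'}\sigma_j(d\lambda).
\]
The errors in \eqref{eq:dual1} contribute at most $6e^{-t'/2}\sum_{j\in I}w_jj^{-(1+\kappa)/2}$ to this sum. By the Cauchy--Schwarz inequality, this is at most $\sqrt V\le\varepsilon D$ for large $t_0$. With \eqref{eq:slack} and \eqref{eq:most}, we get
\[
m\ge(1-3\varepsilon)D-\Delta(t).
\]

It remains to control the final margin, which we do by adding a common swing to all batches. Let $\xi$ be independent and uniform on $[-\sqrt\varepsilon D,\sqrt\varepsilon D]$. Set
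\[
\theta=\pm m+\xi-\sum_jw_jv_j,\qquad x_j=\frac{v_j+\theta}{1+2\sqrt\varepsilon}.
\]
Then $\mu=(\pm m+\xi)/(1+2\sqrt\varepsilon)$, so $\pm\mu\ge\delta$ if $\varepsilon$ is small.

By \eqref{eq:dual1} at $s=0$ and $s=t'$, the mean of $\sum_jw_jv_j$ is within $12e^{-t_0/2}$ of $\pm m$. Its variance is at most $\sum_{j\in I}w_j^2\le e^{-t_0}$, because $w_j\le1/j$. For large $t_0$, the event $|\theta|\le2\sqrt\varepsilon$ thus has probability at least $1-\varepsilon$. It does not involve the reporting times, and on it every $x_j$ lies in $[-1,1]$. Our two priors are obtained by conditioning on this event, which changes each law by at most $\varepsilon$.

Before conditioning, the reports up to time $t'$ are the same function, under both signs, of the pair
\[
\bigl(O,\ \xi-(Z\mp m)\bigr).
\]
Since $\xi$ is uniform and independent, the law of this pair is within $\E|Z\mp m|/(2\sqrt\varepsilon D)\le\sqrt\varepsilon/2$ of the law of $(O,\xi)$. Altogether, the total variation distance is at most $3\varepsilon+\sqrt\varepsilon$, which is at most $\alpha$ for small $\varepsilon$.
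\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Let $\varphi_j$ be the minimizer that defines $\Psi(t,\tau_j)$. Then $\Psi(t,\tau_K)\le\Psi(t,\tau_j)+\varphi_j(\tau_K-\tau_j)$, and so
\[
d_K(t)\le d_j(t)\le d_K(t)\,(K/j)^{\varphi_j/\pi}\qquad(2\le j\le K).
\]
Hence $(1-e^t/K)\,d_K(t)\le D(t)\le2d_K(t)$. If $t=o(\log K)$, dominated convergence improves the factor $2$ to $1+o(1)$.

Put $t_\pm=(1\pm\eta/2)t^*$. Since $\delta\ge1/K$, we have $t^*\le\log(4K)$, so $e^{t_-}/K\to0$. By Lemma~\ref{lem:psi}(b) and $\delta\le\delta_1$, the ratios $\delta/d_K(t_+)$ and $d_K(t_-)/\delta$ are bounded below by a constant greater than one. They tend to infinity if $\delta\to0$. If instead $\delta$ is bounded away from zero, then $t^*=o(\log K)$. Considering subsequences, we find $c>0$ such that, for large $K$,
\[
D(t_+)\le(1-c)\delta,\qquad D(t_-)\ge(1+c)\delta,
\]
and $D(t_+)=o(\delta)$ if $\delta\to0$.

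For fixed $J$, we also have $\Delta(t_\pm)=o(\delta)$. Indeed, this term is nonzero only if $t^*\le2J$, and then it equals $J/K$ while $\delta\ge\exp(-2\sqrt{2J\tau_K})$.

Now apply Theorem~\ref{thm:clock} at $t_\pm$, with a sufficiently small constant in place of $\eta$. Parts (a) and (b) follow because $\alpha$ is arbitrary, and part (c) follows from Remark~\ref{rem:call}.
\end{proof}

\end{document}
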